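# An Agent-by-Agent Assume-Guarantee Rule for Strategic Ability and Its Exact Radius of Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mikulski, Jamroga and Kurpiewski gave two assume-guarantee schemes for asynchronous agents with imperfect information. The one that treats agents individually is incomplete. The other is proved complete by keeping the coalition in one piece and using neighbourhoods of radius $n$, the number of agents. We give a sound rule in which every strategic premise concerns a single agent, and determine exactly when it is complete. The setting is a closed, connected system, a goal that is a Boolean combination of local next-free LTL formulas, and contracts over the system's own variables. For memoryless and finite-memory strategies, the rule is complete with $\omega$-regular contracts if and only if the network has a certain tree layout. Radius $0$ suffices on trees and radius $\lceil (n-2)/4\rceil$ on all networks, and the latter is optimal for rings. Without a layout, the rule stays incomplete even with non-regular contracts, finite case splits and circular induction over local contracts. For perfect recall, given a layout, $\omega$-regular contracts prove exactly the abilities achievable with finite memory.

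## 1 Introduction

Alternating-time temporal logic [2,27] uses formulas $\langle\!\langle C\rangle\!\rangle\gamma$ to state that a coalition $C$ can enforce a goal $\gamma$. Checking such a formula involves two products: that of the agents' state spaces, and that of the members' strategy spaces. A compositional proof tries to avoid both.

**Compositional verification of ability.** Mikulski, Jamroga and Kurpiewski [19] introduced two schemes for this purpose. Their rule $\mathbf R_k$ checks each member against an assumption about the agents within distance $k$. It is incomplete, since an assumption cannot reflect the strategies of the other members. Their rule $\mathbf{Part}^P_k$ checks the blocks of a partition $P$ of $C$. Its completeness theorem [19, Theorem 4] takes $P=\{C\}$ and $k=n$, so that the premise restates the conclusion. This leaves open whether a complete rule can split the coalition, and what radius it needs.

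**Contribution.** We define a rule $\mathbf{Ctr}_{\mathcal W}$ in which each member enforces a contract on its own. The goal is then derived from the contracts by propositional logic and by temporal lemmas. Each lemma is confined to the variables of one *window* $W\in\mathcal W$, which is a set of agents such as a ball of radius $k$.

Completeness turns out to depend on whether the network has a *$\mathcal W$-layout*. This is a placement of the agents on a tree such that, for each node, one window covers the agents and links present there (Definition 5). Goals are Boolean combinations of local next-free LTL formulas, systems are closed, and no auxiliary shared variables are used.

> **Main Theorem.** Let $G$ be a connected network of $n\ge2$ agents, $C$ a nonempty coalition, and $\mathcal W$ a family of windows covering all agents. The rule $\mathbf{Ctr}_{\mathcal W}$ is sound for memoryless, finite-memory and perfect recall strategies. Moreover:
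>
> 1. For memoryless and for finite-memory strategies, it is complete on $(G,C)$ with regular contracts iff $G$ has a $\mathcal W$-layout.
> 2. For each of the three strategy types, it is complete on $(G,C)$ with arbitrary contracts iff $G$ has a $\mathcal W$-layout. This remains so when circular induction (Definition 4) is added.
> 3. For perfect recall, it is complete on $(G,C)$ with regular contracts iff $G$ has a $\mathcal W$-layout and $|C|=1$. For $|C|\ge2$, no sound proof system with a recursively enumerable set of conclusions is complete.

For memoryless strategies, this replaces $P=\{C\}$ by the partition into singletons. It also replaces $k=n$ by the least radius that works for our rule on the given network. That radius is within one of the tree-breadth of $G$ and never exceeds $\lceil(n-2)/4\rceil$.

**Structure of the paper.** Sections 2 and 3 fix the models and the logic, and Section 4 introduces contracts. Section 5 presents the rule and proves Theorems 1–4, which together give the Main Theorem. Section 6 computes the radius for particular networks, and Section 7 concludes.

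**Related Work.** The framework of [19] builds on [17]. The closest completeness result is due to Finkbeiner and Passing [9], for the synthesis of synchronous finite-state processes. Their basic rule lets a process rely on the certificates of all others, and a refinement selects certificates from the syntax of the specification. We take from them the idea that the behaviour of a strategy can serve as its contract. They do not characterize the networks on which a prescribed amount of locality suffices.

Contracts have also been used for two-player parity games [3] and, recently, for shielding [1] and for partitioned control networks [16]. Circular rules for temporal properties appear in [20,18], and their completeness is studied in [21].

Layouts are a form of the tree projections of database theory [11], and our completeness proof passes interfaces along a tree as Yannakakis does [28]. The necessity of tree decompositions and tree projections for local consistency algorithms was shown in [4,12]. Those counterexamples do not defeat our rule, because a fixed finite constraint problem can be refuted by a case split over its values.

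We therefore build one finite system that encodes arbitrarily large constraint problems, and defeat case splits by a Ramsey argument. The two combinatorial tools are adaptations of known ones, and we prove the versions we need. Lemma 3 is a form of the weakly acyclic covers of [5], obtained here with the parity gadget of [7]. Lemma 4 uses the partite construction of Nešetřil and Rödl [22], iterated as by Hubička and Nešetřil [15]. Section 5.4 adapts classical arguments on asynchronous and distributed synthesis [23,24,26].

## 2 Models of Asynchronous MAS

We use the models of [19].

### 2.1 Modules

All variables of a system range over a finite domain $D$ with $|D|\ge2$.

**Definition 1 (Module and repertoire [17,19]).** A *module* $M=(X,I,Q,T,\lambda,q_0)$ has disjoint finite sets $X$ and $I$ of state and input variables, a finite set of states $Q$ containing $q_0$, a labelling $\lambda:Q\to D^X$, and transitions $T\subseteq Q\times D^I\times Q$. The self-loop $(q,\alpha,q)$ belongs to $T$ exactly when there is no $(q,\alpha,q')\in T$ with $q'\ne q$.

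A *repertoire* $R$ gives each state $q$ a nonempty set of *choices*. A choice is a nonempty set of transitions from $q$.

We assume that $\lambda$ is injective. This can be arranged by encoding the state in fresh variables that no other module reads. A transition that changes the state is a *move*. When describing modules we list only their moves.

A *run* of $M$ is an infinite word $w$ over $D^{X\cup I}$ with $w[p]|_X=\lambda(q_p)$, where $q_0$ is the initial state and, for every $p$,
$$q_{p+1}=q_p\quad\text{or}\quad (q_p,\,w[p]|_I,\,q_{p+1})\in T .$$
Thus the inputs of a run are arbitrary, and the module may idle, even forever. The module is *enabled* at a valuation if it has a move from the corresponding state under the corresponding input.

### 2.2 Systems and Networks

A *system* $\mathcal S$ consists of agents $(M^{(j)},R^{(j)})$, $j\in Ag=\{1,\dots,n\}$, with pairwise disjoint sets $X^{(j)}$. It is *closed*, meaning that every input variable is a state variable of some agent. Agent $j$ *owns* $X^{(j)}$, *reads* $I^{(j)}$, and *uses* $V_j=X^{(j)}\cup I^{(j)}$. We put $V_W=\bigcup_{j\in W}V_j$ and $V=V_{Ag}$. A *word over* $Y\subseteq V$ is an element of $(D^Y)^\omega$.

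In the composition of [19], any nonempty set of enabled agents may move in one step, and a self-loop remains only where nobody is enabled. Accordingly, a word $w$ over $V$ is *derived* by $\mathcal S$ if each $w|_{V_j}$ is a run of $j$, and $w[p+1]=w[p]$ only when no agent is enabled at $w[p]$.

**Definition 2 (Network).** The *network* of $\mathcal S$ is the graph $G=(Ag,E)$ that has a *link* $\{j,j'\}$ whenever one of the two agents reads a variable owned by the other. We write $E_j$ for the set of links at $j$.

Throughout, $G$ is connected and $n\ge2$.

**Example 1.** In the railway scenario of [19], train $i\in\{1,2\}$ cycles through $x_i=0,1,2$ (waiting, in the tunnel, away). Its first two moves require the semaphore value $s=i$. A controller changes $s$ from $0$ to $i$ when $x_i=0$, and from $i$ to $0$ when $x_i=2$. All variables start at $0$. The network is a path with the controller in the middle.

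## 3 What Coalitions Can Enforce

**Syntax.** A *local goal* is an LTL formula without the next operator whose variables lie in a single set $V_j$. A *goal* is a Boolean combination of local goals. We study formulas $\langle\!\langle C\rangle\!\rangle\gamma$ where $\gamma$ is a goal. They include the conclusions $\langle\!\langle C\rangle\!\rangle\bigwedge_{i\in C}\psi_i$ of both rules in [19].

**Strategies.** A *history* of agent $i$ is a finite sequence of its states that starts in the initial state and has no consecutive repetitions. A *perfect recall* (iR) strategy maps each history to a choice at its last state. The strategy has *finite memory* (iF) if a finite automaton computes it. It is *memoryless* (ir) if it depends only on the last state. A run *implements* a strategy if each of its moves belongs to the choice made at the current history.

**Semantics.** A joint strategy $(\sigma_i)_{i\in C}$ *enforces* $\gamma$ if $\gamma$ holds on every derived word $w$ such that $w|_{V_i}$ implements $\sigma_i$ for all $i\in C$. For $x\in\{\mathrm{ir},\mathrm{iF},\mathrm{iR}\}$, we write $\mathcal S\models_x\langle\!\langle C\rangle\!\rangle\gamma$ if some joint strategy of type $x$ enforces $\gamma$.

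## 4 Contracts and Local Reasoning

### 4.1 Guarantees

A *stretching* of a word replaces each letter by finitely many copies of it, at least one. Two words are *stutter-equivalent* if they have a common stretching.

**Definition 3 (Contract).** A *contract over* $Y\subseteq V$ is a set $K$ of words over $Y$. A word over a superset of $Y$ *satisfies* $K$ if its restriction to $Y$ lies in $K$. A contract is *regular* if it is $\omega$-regular and closed under stutter-equivalence.

For a contract $K$ over $V_j$, we write $M^{(j)}\Vdash K$ if all runs of $j$ satisfy $K$. We write $(M^{(j)},R^{(j)})\Vdash_x\langle\!\langle j\rangle\!\rangle K$ if, for some $x$-strategy of $j$, all runs that implement it satisfy $K$.

Local goals are regular contracts. So are the following two contracts over $V_j$:

- $\mathit{busy}_j$: the valuation of $X^{(j)}$ changes infinitely often;
- $\mathit{stuck}_j$: from some position on, $j$ is never enabled.

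The progress built into the composition is a Boolean combination of these:
$$\mathit{Prog}\;=\;\bigvee_j \mathit{busy}_j\ \vee\ \bigwedge_j\mathit{stuck}_j .$$

Given a joint strategy of $C$, let $\mathit{Out}_j$ be the set of runs implementing $\sigma_j$ if $j\in C$, and the set of all runs of $j$ otherwise. Membership depends only on the first letter and on the sequence of changes of letter. So $\mathit{Out}_j$ is closed under stutter-equivalence. It is regular if $j\notin C$ or $\sigma_j$ has finite memory.

**Lemma 1.** A joint strategy enforces $\gamma$ iff every word over $V$ that satisfies $\bigwedge_j\mathit{Out}_j\wedge\mathit{Prog}$ satisfies $\gamma$.

*Proof.* A derived word either changes infinitely often or ends in a valuation where nobody is enabled. Hence it satisfies $\mathit{Prog}$, which proves the "if" part.

Conversely, let $w$ satisfy $\bigwedge_j\mathit{Out}_j\wedge\mathit{Prog}$. Shrink each finite maximal constant block of $w$ to one letter. If $w$ ends in an infinite constant block, then by $\mathit{Prog}$ nobody is enabled there. The resulting word is therefore derived and implements the strategy. It satisfies $\gamma$, and so does the stutter-equivalent word $w$. ∎

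**Remark 1.** It matters that runs may idle. Let agent 1 have a single unconditional move, which sets $x=1$. Let it read a constant variable $y$ of agent 2, who toggles a private bit forever. Agent 2 guarantees the one-state assumption that $y$ is constant. If agent 1 is composed with this assumption and self-loops are pruned, then $\Diamond(x=1)$ holds. In the full system it fails. Hence the first premise of $\mathbf R_k$ must also be read so as to allow idling.

### 4.2 Assumptions and Windows

A *window family* $\mathcal W$ is a family of sets of agents whose union is $Ag$. The main example is $\mathcal W_k$, the family of balls of radius $k$ in $G$. If $W$ is the ball around $i$, then $V_W$ is the set of variables available to the premises for $i$ in $\mathbf R_k$.

A set of variables is *local* if it is contained in $V_W$ for some $W\in\mathcal W$. A *local lemma* is a Boolean combination of contracts that holds on every word over $V$, and whose contracts together use a local set of variables. A typical lemma $K\wedge A\to A'$ derives a new assumption $A'$ from a guarantee $K$ and an earlier assumption $A$.

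We write $\Phi\vdash_{\mathcal W}\gamma$ if there are finitely many local lemmas $\Lambda_1,\dots,\Lambda_t$ such that
$$\Phi\wedge\Lambda_1\wedge\dots\wedge\Lambda_t\to\gamma$$
is a propositional tautology, with contracts treated as atoms. Thus case splits are unrestricted, while all temporal reasoning takes place inside windows.

Our lower bound also permits circular reasoning in the style of [20,18].

**Definition 4 (Circular induction).** For each $l$ in a finite index set, take a set of variables $Y_l$, a function $\tau_l:(D^{Y_l})^\omega\to\mathbb N\cup\{\infty\}$, and a set $J_l$ of indices. Require that $Y_l^+=Y_l\cup\bigcup_{l'\in J_l}Y_{l'}$ be local. Define two contracts:

- $\mathit{Safe}_l$, over $Y_l$, says that $\tau_l=\infty$;
- $\mathit{Step}_l$, over $Y_l^+$, says that if $\tau_l<\infty$, then $\tau_{l'}<\tau_l$ for some $l'\in J_l$.

The corresponding *induction axiom* is $\bigwedge_l\mathit{Step}_l\to\bigwedge_l\mathit{Safe}_l$.

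One may think of $\tau_l$ as the first time at which the $l$-th property fails. The axiom holds on every word, as one sees by considering the least finite $\tau_l$. It may span the whole network.

## 5 Assume-Guarantee Reasoning with Individual Premises

### 5.1 The Rule

Let $K_j$ be a contract over $V_j$ for each agent $j$. The rule is
$$
\mathbf{Ctr}_{\mathcal W}\qquad
\frac{\begin{array}{c}
\forall_{i\in C}\ \ (M^{(i)},R^{(i)})\Vdash_x\langle\!\langle i\rangle\!\rangle K_i\\[2pt]
\forall_{j\notin C}\ \ M^{(j)}\Vdash K_j\\[2pt]
K_1\wedge\dots\wedge K_n\wedge\mathit{Prog}\ \vdash_{\mathcal W}\ \gamma
\end{array}}{\mathcal S\models_x\langle\!\langle C\rangle\!\rangle\gamma}
$$
Each instance of the first two premises mentions one module, and the third mentions no strategy.

The rule is *complete on $(G,C)$* for type $x$ if it derives every true statement $\mathcal S\models_x\langle\!\langle C\rangle\!\rangle\gamma$ in which $\mathcal S$ has network $G$. We add *with regular contracts* if all contracts, including those in the lemmas, can be chosen regular.

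**Example 2.** The scheme $\mathbf R_k$ cannot derive $\langle\!\langle1,2\rangle\!\rangle(\Box\Diamond\, x_1{=}1\wedge\Box\Diamond\, x_2{=}1)$ for the railway [19, Example 6]. Let train $i$ return to the entrance only when $s=3-i$, and take $K_j=\mathit{Out}_j$.

In every reachable valuation some agent is enabled, so $\mathit{Prog}$ makes some agent busy. If the controller is busy, so is a train. If train $i$ is busy, then $s$ takes both values $1$ and $2$ infinitely often, so both trains keep cycling. This argument is one local lemma in the controller's window. Hence radius $0$ suffices.

### 5.2 Soundness and Completeness

**Theorem 1.** The rule $\mathbf{Ctr}_{\mathcal W}$ is sound for ir, iF and iR, also when induction axioms are allowed among the lemmas.

*Proof.* Choose strategies witnessing the first premise. Then $\mathit{Out}_j\subseteq K_j$ for all $j$. Lemmas and induction axioms hold on every word. By the third premise, every word satisfying $\bigwedge_j\mathit{Out}_j\wedge\mathit{Prog}$ satisfies $\gamma$. Apply Lemma 1. ∎

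**Definition 5 (Layout).** A *layout* of $G$ is a finite tree together with a placement of each agent $j$ at a node $u_j$. Several agents may share a node. A link $\{j,j'\}$ *passes through* every node of the path from $u_j$ to $u_{j'}$, ends included.

A window *serves* a node $u$ if it contains every agent placed at $u$ and at least one endpoint of every link passing through $u$. A *$\mathcal W$-layout* is a layout in which every node is served by some window of $\mathcal W$.

**Theorem 2.** If $G$ has a $\mathcal W$-layout, then $\mathbf{Ctr}_{\mathcal W}$ is complete on $(G,C)$ for every $C$ and for all three strategy types. For ir and iF it is complete with regular contracts.

*Proof.* Fix a joint $x$-strategy enforcing $\gamma$, and put $K_j=\mathit{Out}_j$. The first two premises hold.

Write $\mathit{Prog}\wedge\neg\gamma$ in disjunctive normal form, with the local goals and the contracts $\mathit{busy}_j,\mathit{stuck}_j$ as atoms. It suffices to refute $\bigwedge_jK_j\wedge\delta$ by local lemmas, for each disjunct $\delta$. Assign each literal of $\delta$ to an agent that uses all its variables. Let $\Phi_j$ be the conjunction of $K_j$ and the literals assigned to $j$. Each $\Phi_j$ depends only on $V_j$ and is invariant under stuttering. By Lemma 1, no word satisfies all the $\Phi_j$.

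Root the layout. For a node $u$, let $Ag_u$ be the set of agents placed in its subtree, and put
$$Z_u=V_{Ag_u}\cap V_{Ag\setminus Ag_u}.$$
A *witness for $u$* is a word over $V$ that satisfies $\Phi_j$ for all $j\in Ag_u$. Let the assumption $A_u$ consist of the words over $Z_u$ that are stutter-equivalent to the restriction of a witness for $u$. We claim that
$$\bigwedge_{j:\,u_j=u}\Phi_j\ \wedge\bigwedge_{v\text{ child of }u}A_v\ \to\ A_u \tag{1}$$
is a local lemma.

*Locality.* A variable of $Z_v$ is used both inside and outside $Ag_v$. So its owner is on one side and one of its readers is on the other. Their link passes through both $v$ and its parent. A window serving either node therefore contains a user of the variable. Consequently, if $W$ serves $u$, all variables of (1) lie in $V_W$.

*Validity.* Let $w$ satisfy the left side of (1), and let $v$ be a child of $u$. Take a witness $w'$ for $v$ such that $w'|_{Z_v}$ is stutter-equivalent to $w|_{Z_v}$. Stretch $w$ and $w'$ so that they agree on $Z_v$. Then overwrite the variables $V_{Ag_v}$ in $w$ with their values in $w'$.

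The new word satisfies $\Phi_j$ for $j\in Ag_v$. Its restriction to $V_{Ag\setminus Ag_v}$ is a stretching of the old restriction. This set of variables contains $Z_u$, the variables of the agents at $u$, and those of the agents in the subtrees of the other children. We can therefore treat the children one after another without losing any property already obtained. The result is a witness for $u$ whose restriction to $Z_u$ is a stretching of the original $w|_{Z_u}$. So $w$ satisfies $A_u$.

The root has no witness. Its assumption is the empty contract over the empty set of variables, and the negation of this contract is a local lemma. Together with the lemmas (1), it refutes $\bigwedge_j\Phi_j$ propositionally.

For ir and iF, all the $\Phi_j$ are regular. Intersection, projection and stutter closure [14] preserve $\omega$-regularity, so all the $A_u$ are regular. ∎

**Remark 2 (Size of proofs).** Deleting unoccupied leaves and suppressing unoccupied nodes of degree two leaves a layout with at most $2n$ nodes. A goal $\bigwedge_{i\in C}\psi_i$ gives $(n+1)|C|$ disjuncts, so $O(n^2|C|)$ lemmas suffice. The automata for the assumptions may still be exponential in $n$. We claim no improvement in worst-case running time.

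### 5.3 Incompleteness without a Layout

**Theorem 3.** For every network $G$ there are a system $\mathcal U_G$ with network $G$ and a local goal $\Box\neg\mathit{done}$ with the following properties, for every coalition $C$ and strategy type $x$.

1. $\mathcal U_G\models_x\langle\!\langle C\rangle\!\rangle\Box\neg\mathit{done}$.
2. If $G$ has no $\mathcal W$-layout, then $\mathbf{Ctr}_{\mathcal W}$ does not derive this statement, even with arbitrary contracts and induction axioms.

We first construct graphs in which every finite colouring contains a locally consistent homogeneous part. We then encode their vertices as behaviours of $\mathcal U_G$.

**Sorted graphs.** Let $\mathcal B$ be the family of all sets $S\subseteq E$ such that $S\subseteq\bigcup_{j\in W}E_j$ for some $W\in\mathcal W$. It is closed under subsets and contains every $E_j$.

A *sorted graph* is a finite graph in which each vertex has a *sort* in $E$, and adjacent vertices have different sorts. Homomorphisms preserve edges and sorts. For $S\in\mathcal B$, an *$S$-cell* is a clique whose set of sorts is $S$. We write $t(e)$ for the vertex of sort $e$ in a cell $t$. The empty set is a cell. We call a sorted graph:

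- *bad*, if its vertices have distinct sorts and it has no tree decomposition in which the sorts of every bag form a member of $\mathcal B$;
- *$d$-tame*, if it has no bad subgraph, induced or not, with at most $d$ vertices;
- *tame*, if it is $|E|$-tame, and hence has no bad subgraph at all;
- *extensible*, if for all $S\subseteq S'\in\mathcal B$, every $S$-cell is contained in an $S'$-cell.

A homomorphism maps a bad subgraph isomorphically onto a bad subgraph. We also use the standard fact that every clique lies in a bag of any tree decomposition.

**Lemma 2.** Let $\Gamma$ be $d$-tame, let $F$ be a bad subgraph with $d+1$ vertices, and let $t$ be a cell of $\Gamma$. Then $F-t$ is nonempty and connected, and every vertex of $F$ in $t$ has an $F$-neighbour outside $t$.

*Proof.* For a component $H$ of $F-t$, let $N(H)\subseteq t$ be its neighbourhood in $F$. Let $F_H$ be the subgraph of $F$ induced by $H\cup N(H)$, with all edges inside $N(H)$ added. Since $t$ is a clique, $F_H$ is a subgraph of $\Gamma$.

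If the conclusion fails, every $F_H$ has at most $d$ vertices. It then has a decomposition of the required kind, and some bag contains $N(H)$. Attach these bags to one new bag consisting of the vertices of $F$ in $t$. This gives a decomposition of $F$ of the required kind, a contradiction. ∎

**Lemma 3.** There is a tame extensible sorted graph.

*Proof.* The complete graph with one vertex of each sort is extensible and $1$-tame. Given an extensible $d$-tame graph $\Gamma$, we construct an extensible $(d+1)$-tame graph $\Gamma'$.

Let $\mathcal F$ be the set of bad subgraphs of $\Gamma$ with $d+1$ vertices. For each $F\in\mathcal F$, fix bits $c_F(v)$ on the vertices of $F$ with odd sum. A vertex of $\Gamma'$ is a pair $(v,\beta)$, of the same sort as $v$. Here $\beta$ assigns a bit $\beta(F,f)$ to every $F\in\mathcal F$ and every edge $f$ of $F$ at $v$, subject to
$$\sum_f\beta(F,f)\equiv c_F(v)\pmod 2\qquad\text{for each }F\in\mathcal F\text{ containing }v. \tag{2}$$
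Vertices $(v,\beta)$ and $(v',\beta')$ are adjacent if $vv'$ is an edge of $\Gamma$ and $\beta(F,vv')=\beta'(F,vv')$ for every $F\in\mathcal F$ containing that edge.

A bad subgraph of $\Gamma'$ with at most $d+1$ vertices would project isomorphically onto some $F\in\mathcal F$. Summing (2) over its vertices counts every edge bit twice and gives $0\equiv1$. So $\Gamma'$ is $(d+1)$-tame.

To extend an $S$-cell of $\Gamma'$, extend its projection to an $S'$-cell $t$ of $\Gamma$, and lift the new vertices one at a time. For a new vertex $v$ and a graph $F\in\mathcal F$ containing it, adjacency prescribes only the bits on edges to vertices already lifted. By Lemma 2, $F$ also has an edge from $v$ to a vertex outside $t$. Its bit can be chosen to satisfy (2). Hence $\Gamma'$ is extensible. ∎

Given a colouring $\chi$ of the cells of $\Gamma$, call a homomorphism $h:B\to\Gamma$ *homogeneous* if, for cells $t$ of $B$, the colour $\chi(h(t))$ depends only on the set of sorts of $t$.

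We use the Hales–Jewett theorem [13]. A *line* over a finite nonempty alphabet $\Theta$ is a word $\ell\in(\Theta\cup\{*\})^N$ with at least one $*$. For $c\in\Theta$, the word $\ell(c)$ is obtained by substituting $c$ for every $*$. The theorem says that for all $\Theta$ and $r$ there is $N$ such that every $r$-colouring of $\Theta^N$ is constant on $\{\ell(c):c\in\Theta\}$ for some line $\ell$.

**Lemma 4.** For every tame $B$ and every $r\ge1$, there is a tame $\Gamma$ such that each $r$-colouring of the cells of $\Gamma$ admits a homogeneous homomorphism $B\to\Gamma$.

*Proof.* We construct a $d$-tame graph with this colouring property by induction on $d$. For $d=1$, take the complete graph with one vertex of each sort.

Suppose that $\Gamma$ works for $d$. Let $P_0$ be the disjoint union of copies $B_h$ of $B$, one for each homomorphism $h:B\to\Gamma$. Let $\pi_0:P_0\to\Gamma$ act as $h$ on $B_h$. The graph $P_0$ is tame, because decompositions of disjoint graphs can be joined.

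List the nonempty cells of $\Gamma$ as $t_1,\dots,t_z$. For $i=1,\dots,z$ we construct a sorted graph $P_i$ and a homomorphism $\pi_i:P_i\to\Gamma$ such that:

- **(a)** $P_i$ is $(d+1)$-tame.
- **(b)** For every $r$-colouring $\chi$ of the cells of $P_i$, there is a homomorphism $f:P_{i-1}\to P_i$ with $\pi_if=\pi_{i-1}$ such that $\chi\circ f$ is constant on the cells that $\pi_{i-1}$ maps onto $t_i$.

*Construction.* Let $\Theta$ be the set of cells of $P_{i-1}$ mapped onto $t_i$. If it is empty, keep $P_{i-1}$ and $\pi_{i-1}$. Otherwise take $N$ from the Hales–Jewett theorem. For each line $\ell$, define an injective map $f_\ell$ on the vertices of $P_{i-1}$. For a vertex $v$ of sort $e$, put
$$
f_\ell(v)=\begin{cases}(v_1,\dots,v_N)&\text{if }\pi_{i-1}(v)\in t_i,\\ (\ell,v)&\text{otherwise,}\end{cases}
\qquad\text{where}\quad
v_p=\begin{cases}v&\text{if }\ell_p=*,\\ \ell_p(e)&\text{otherwise.}\end{cases}
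$$
Call images of the first kind *shared*, and those of the second kind *private*.

The graph $P_i$ has the vertices $f_\ell(v)$ and the edges $f_\ell(v)f_\ell(v')$, for all lines $\ell$ and all edges $vv'$ of $P_{i-1}$. The vertex $f_\ell(v)$ inherits its sort and its projection to $\Gamma$ from $v$. This is well defined, since all coordinates of a shared vertex have the same sort and projection.

Each copy $f_\ell(P_{i-1})$ is an induced subgraph. Indeed, suppose that $f_\ell(v)=f_{\ell'}(u)$ and $f_\ell(v')=f_{\ell'}(u')$, where $\ell'\ne\ell$ and $uu'$ is an edge. Both images are shared. Look at a coordinate $p$ with $\ell_p=*$. It shows that either $(v,v')=(u,u')$, or $v$ and $v'$ are distinct vertices of the cell $\ell'_p$. In both cases $vv'$ is an edge.

*Proof of (a).* Let $F$ be a bad subgraph of $P_i$ with at most $d+1$ vertices. Its projection is a bad subgraph of $\Gamma$, so it has exactly $d+1$ vertices. Apply Lemma 2 to this projection and $t_i$. The private vertices of $F$ form a nonempty connected subgraph, and each shared vertex of $F$ is adjacent to one of them. All neighbours of a private vertex $(\ell,v)$ lie in $f_\ell(P_{i-1})$. So $F$ lies in a single induced copy of $P_{i-1}$. This is impossible, as $P_{i-1}$ is $(d+1)$-tame.

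*Proof of (b).* A word $(c_1,\dots,c_N)\in\Theta^N$ determines the set of tuples $(c_1(e),\dots,c_N(e))$, where $e$ ranges over the sorts of $t_i$. For the word $\ell(c)$, this set is the cell $f_\ell(c)$. Every word has this form, so $\chi$ induces a colouring of $\Theta^N$. Take $f=f_\ell$ for a monochromatic line $\ell$.

*Conclusion.* We show that $P_z$ works for $d+1$. Given a colouring $\chi$, apply (b) for $i=z,\dots,1$, pulling the colouring back at each step. This yields $f:P_0\to P_z$ such that $\chi(f(c))$ depends only on $\pi_0(c)$. Give each cell of $\Gamma$ this common colour, or any colour if it is not the image of a cell. By the induction hypothesis there is a homogeneous $h:B\to\Gamma$. The restriction of $f$ to $B_h$ is homogeneous for $\chi$. ∎

**The system $\mathcal U_G$.** Let $E=\{e_1,\dots,e_m\}$ and $\Sigma=\{1,\dots,m\}\times Ag\times\{0,1\}$. The components of a letter are its *level*, its *blame* and its *bit*. For $0\le i\le m$, the *$i$-blocks* of a nonempty finite word are the nonempty intervals obtained by cutting before each position of level at most $i$. The only $0$-block is the whole word.

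Let $L_j$ consist of the tuples $(w_e)_{e\in E_j}$ of nonempty words over $\Sigma$, all of the same length, such that:

- **(L1)** the words have the same levels and blames, position by position;
- **(L2)** for each $e_i\in E_j$, every $(i-1)$-block of $w_{e_i}$ contains an $i$-block whose bits are all $1$;
- **(L3)** no position with blame $j$ has bit $1$ in all the words.

Read over the alphabet $\Sigma^{E_j}$, this is a regular language of finite words.

**Lemma 5.** No family $(w_e)_{e\in E}$ satisfies $(w_e)_{e\in E_j}\in L_j$ for all $j$.

*Proof.* By (L1) and connectivity, all the words have the same levels and blames. Apply (L2) to $e_1,\dots,e_m$ in turn. This gives nested blocks, the $i$-th of which carries only the bit $1$ in $w_{e_i}$. A position in the last block violates (L3) for the agent it blames. ∎

Let $\sharp$ be a tuple consisting of copies of a fresh letter. Take a partial deterministic automaton $\mathcal A_j$ for $L_j\,\sharp^n$ with no useless states. The language is prefix-free, so accepting states have no outgoing transitions. Agent $j$ is defined as follows.

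- Its state consists of a state of $\mathcal A_j$, the last symbol it has emitted (initially $\sharp$), and the parity of its number of moves. A variable $st_j$, which nobody reads, holds this state.
- For each link $e=\{j,j'\}$ it owns a variable $y_{j,e}$, read only by $j'$. This variable shows the parity and the $e$-component of the last symbol.
- It may move when $y_{j,e}=y_{j',e}$ for all its links $e=\{j,j'\}$. A move follows any transition of $\mathcal A_j$ and emits the symbol of that transition.
- Its only choice at a state is the set of all transitions from that state.

Fix an agent $a$, and let $\mathit{done}$ say that $\mathcal A_a$ is in an accepting state. The construction does not depend on $\mathcal W$.

*Proof of Theorem 3, part 1.* By induction on time, the numbers of moves of two neighbours differ by at most one, and an agent moves only when all its neighbours have made as many moves as it has. So if $j$ makes its $(p+1)$-st move, each neighbour has made $p$ moves and has emitted the same first $p$ letters as $j$ on their common link.

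Suppose that $a$ emits a word of $L_a$ of length $z$, followed by $\sharp^n$. By induction on $d\le n-1$, each agent at distance $d$ from $a$ makes at least $z+n-d$ moves, and first emits $\sharp$ at move $z+1$. For the inductive step, note that it has a neighbour at distance $d-1$, which makes at least $z+n-d+1\ge z+2$ moves.

Hence the first $z$ symbols of every agent $j$ form a member of $L_j$. These members agree on all links, because every agent makes move $z+1$. This contradicts Lemma 5, so $\mathit{done}$ is unreachable.

*Proof of part 2.* Suppose that there is a derivation. It uses a finite set $\mathcal K$ of contracts, each over a local set of variables. We find a truth assignment on $\mathcal K$ that contradicts the third premise. Take $B$ from Lemma 3, and take $\Gamma$ from Lemma 4 with $r=2^{|\mathcal K|}$. Let $\Gamma_i$ be the set of vertices of sort $e_i$. It is nonempty, because $B$ is extensible and maps to $\Gamma$.

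*Step 1: every tuple $g\in\Gamma_1\times\dots\times\Gamma_m$ has an agent $j$ such that the entries of $g$ with sorts in $E_j$ do not form a clique.* Otherwise $\Gamma$ contains a copy of the line graph of $G$. By tameness, this line graph has a tree decomposition with bags in $\mathcal B$. For each $j$, attach a new leaf $u_j$ to a node whose bag contains the clique $E_j$, and place $j$ there.

A link passing through an old node belongs to the bag of that node. So every old node is served by a window. The leaf $u_j$ is served by any window containing $j$. We have obtained a $\mathcal W$-layout, contrary to the hypothesis.

*Step 2: encoding vertices as words.* Order each $\Gamma_i$, and use the tuples $g$, in lexicographic order, as positions. Let $z$ be their number. The level of $g$ is the first coordinate in which it differs from its predecessor, or $1$ for the first tuple. Its blame is an agent given by Step 1. For $v\in\Gamma_i$, let $w(v)\in\Sigma^z$ have these levels and blames, and bit $1$ at $g$ exactly when $g_i=v$.

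If $t$ is an $E_j$-cell, then $(w(t(e)))_{e\in E_j}\in L_j$. Condition (L1) is clear. Condition (L2) holds because the $i$-blocks are the sets of tuples with fixed first $i$ coordinates. For (L3), if all the bits at $g$ are $1$, then the entries of $g$ with sorts in $E_j$ form the clique $t$, so $g$ does not blame $j$.

*Step 3: encoding cells as behaviours.* Give $y_{j,e}$ the *support* $\{e\}$, and give $st_j$ the support $E_j$. The support of a set of variables, or of a contract, is the union of the supports of its variables. Local sets have their supports in $\mathcal B$.

For an $S$-cell $t$ of $\Gamma$, define a word $\omega_t$ over the variables whose support is contained in $S$.

- For $e=\{j,j'\}\in S$, both $y_{j,e}$ and $y_{j',e}$ start with their initial value. At positions $1,\dots,z+n$ they show the parity of the position, together with the successive letters of $w(t(e))$ followed by $n$ fresh letters. Afterwards they stay constant.
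- If $E_j\subseteq S$, then $st_j$ follows the states of $j$ as it emits $(w(t(e)))_{e\in E_j}\,\sharp^n$, one symbol per step. Afterwards it stays constant.

For $t'\subseteq t$, the word $\omega_{t'}$ is a restriction of $\omega_t$. If $E_j\subseteq S$, then by Step 2 the word $\omega_t|_{V_j}$ is a run of $j$ that ends in an accepting state.

*Step 4: the truth assignment.* Colour an $S$-cell $t$ by the set of those $K\in\mathcal K$ whose support lies in $S$ and which $\omega_t$ satisfies. Let $h:B\to\Gamma$ be homogeneous. Declare a contract $K$ with support $S$ *true* if $\omega_{h(t)}$ satisfies it for the $S$-cells $t$ of $B$. Such cells exist by extensibility, and they all give the same answer by homogeneity. Passing to subcells, we obtain:

> (∗) If the sorts of a cell $t$ of $B$ include the support of $K\in\mathcal K$, then $K$ is true iff $\omega_{h(t)}$ satisfies $K$.

Every local lemma of the derivation is true. Indeed, the supports of its contracts lie in a single $S\in\mathcal B$. By (∗), their truth values are those on one actual word, and the lemma holds on that word.

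Every induction axiom of the derivation is true. Suppose that all $\mathit{Step}_l$ are true and some $\mathit{Safe}_l$ is false. Among all $l$ and all cells $t$ of $B$ whose set of sorts is the support of $Y_l$, choose a pair minimizing $\tau_l(\omega_{h(t)})$. The minimum is finite. Extend $t$ to a cell $t^+$ whose set of sorts is the support of $Y_l^+$. By (∗), $\omega_{h(t^+)}$ satisfies $\mathit{Step}_l$. So some $\tau_{l'}$ takes a smaller value on a subcell of $t^+$, contradicting minimality.

Finally, each agent has just one strategy, and all its runs implement it. By the first two premises, $K_j$ holds on all runs of $j$. Applying (∗) to $E_j$-cells shows that every $K_j$ and every $\mathit{stuck}_j$ is true, so $\mathit{Prog}$ is true. Applying (∗) to an $E_a$-cell shows that $\Box\neg\mathit{done}$ is false. This contradicts the third premise. ∎

### 5.4 Perfect Recall

For iR, the proof of Theorem 2 may produce non-regular contracts. We now determine what regular ones can prove.

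**Lemma 6.** If $K$ is $\omega$-regular and $(M^{(i)},R^{(i)})\Vdash_{\mathrm{iR}}\langle\!\langle i\rangle\!\rangle K$, then the same holds for iF.

*Proof.* The claim is trivial if the agent has one state. Otherwise consider a game with plays $q_0c_0q_1c_1\dots$, where $q_0$ is the initial state. The agent picks $c_p\in R^{(i)}(q_p)$, and its opponent picks any state $q_{p+1}\ne q_p$.

A run *follows* the play if its successive distinct states form $q_0q_1\dots$ or a finite prefix of this sequence, and its move from $q_p$ to $q_{p+1}$ belongs to $c_p$. The agent wins if all runs following the play satisfy $K$. Its winning strategies correspond exactly to the iR-strategies that ensure $K$.

The lost plays form an $\omega$-regular set. An automaton reading the play guesses a run that follows it, together with an accepting computation of a Büchi automaton for the complement of $K$. It summarizes each finite idle stretch by the end states of the computation and by whether an accepting state was visited. It may also guess that the run idles forever along an accepting computation.

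By the Büchi–Landweber theorem [6], the winner of a game with an $\omega$-regular winning condition has a finite-memory winning strategy. ∎

**Theorem 4.**

1. If $G$ has a $\mathcal W$-layout, then $\mathbf{Ctr}_{\mathcal W}$ derives $\mathcal S\models_{\mathrm{iR}}\langle\!\langle C\rangle\!\rangle\gamma$ with regular contracts iff $\mathcal S\models_{\mathrm{iF}}\langle\!\langle C\rangle\!\rangle\gamma$.
2. If $|C|=1$, then $\mathcal S\models_{\mathrm{iR}}\langle\!\langle C\rangle\!\rangle\gamma$ iff $\mathcal S\models_{\mathrm{iF}}\langle\!\langle C\rangle\!\rangle\gamma$.
3. For every fixed $(G,C)$ with $|C|\ge2$, the true iR-statements are not recursively enumerable. In particular, some of them have no derivation with regular contracts, whatever the windows.

*Proof.* (1) Given a derivation with regular contracts, Lemma 6 turns its first premise into one for iF, and Theorem 1 applies. This direction needs no layout. The converse follows from Theorem 2.

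(2) Let $C=\{i\}$. Let $K$ consist of the words over $V_i$ that have no extension to $V$ satisfying $\bigwedge_{j\ne i}\mathit{Out}_j\wedge\mathit{Prog}\wedge\neg\gamma$. This set is $\omega$-regular and does not depend on the strategy of $i$. By Lemma 1, a strategy enforces $\gamma$ iff all runs implementing it lie in $K$. Apply Lemma 6.

(3) The infinite Post correspondence problem asks whether two nonerasing morphisms $g,h$ agree on some infinite sequence of indices. It is undecidable [25]. By König's lemma its negative instances are recursively enumerable, so its positive instances are not. We reduce it to iR-ability on $(G,C)$.

Take distinct $a,b\in C$ and a simple path $b=v_0,\dots,v_l=a$ in $G$. Agent $a$ repeatedly chooses an index and spells out its image under $g$, one letter per move. Its state records the current index $\mathit{idx}$, the position in the image, and the current letter $\mathit{let}$. It also records the numbers $c$ of indices and $d$ of letters produced so far, both modulo $4$. Agent $b$ does the same with $h$. Both start with zero counters and the same dummy index and letter. An iR-strategy of either agent amounts to an arbitrary infinite sequence of indices.

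The agents $v_1,\dots,v_{l-1}$ are relays with no strategic choice. Each starts in the initial state of $b$, and moves by copying the state of its predecessor when the two differ. For $0\le p\le l-2$, agent $v_p$ may move only when $v_{p+1}$ is in the same state. Consecutive states of $b$ differ, so $v_{l-1}$ passes through the states of $b$ in order and skips none. It can always be advanced by one state without moving $a$.

Agent $a$ reads the state of $v_{l-1}$, whose components we prime, but its moves ignore this input. All remaining agents have one state. Constant variables that are read and ignored make the network exactly $G$. With $\mathsf U_w$ denoting weak until, the goal, which is local to $a$, is
$$\big[(c=c'\to\mathit{idx}=\mathit{idx}')\ \mathsf U_w\ (c-c'\equiv2)\big]\ \wedge\ \big[(d=d'\to\mathit{let}=\mathit{let}')\ \mathsf U_w\ (d-d'\equiv2)\big].$$

Suppose that both agents play a solution. The difference between two corresponding true counts changes by at most one per step. Until it is $2$ modulo $4$, it lies in $\{-1,0,1\}$, so equal counters mean equal counts. Hence the goal holds.

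Conversely, suppose that the goal is enforced. There is a derived word implementing the strategies in which $c$ and $c'$ increase alternately forever. It shows that the two index sequences coincide. There is another in which $d$ and $d'$ increase alternately forever. It shows that their images coincide. So the instance has a solution.

For the last claim, the true iF-statements are recursively enumerable: list the finite-memory strategies and check each by Lemma 1. By the proof of (1), regular contracts derive nothing beyond these statements. ∎

The Main Theorem now follows. Soundness is Theorem 1, items 1 and 2 follow from Theorems 2 and 3, and item 3 follows from Theorems 3 and 4.

## 6 Case Study: The Radius of a Network

Let $\rho(G)$ be the least $k$ for which $G$ has a $\mathcal W_k$-layout. For ir and iF, the rule $\mathbf{Ctr}_{\mathcal W_k}$ is complete on $(G,C)$ exactly when $k\ge\rho(G)$. The *tree-breadth* $\mathrm{tb}(G)$ is the least $k$ for which $G$ has a tree decomposition with every bag inside a ball of radius $k$ [8].

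**Lemma 7.** If $G$ has a $\mathcal W$-layout, then for every $A\subseteq Ag$ there is $W\in\mathcal W$ such that each component of $G-W$ contains at most $|A|/2$ agents of $A$.

*Proof.* Choose a node $u$ whose removal splits the tree into parts holding at most $|A|/2$ agents of $A$ each. Let $W$ serve $u$. No agent outside $W$ is placed at $u$, and no link between two such agents passes through $u$. So each component of $G-W$ is placed within one part. ∎

**Theorem 5.** For every connected network $G$ with $n\ge2$ agents:

1. $\rho(G)=0$ iff $G$ is a tree.
2. $\mathrm{tb}(G)-1\le\rho(G)\le\mathrm{tb}(G)$.
3. $\rho(G)\le\lceil(n-2)/4\rceil$, with equality if $G$ is a ring.

*Proof.* (1) A tree is its own layout, with node $j$ served by $\{j\}$. If $G$ has a cycle with vertex set $A$, then deleting one agent leaves at least $|A|-1>|A|/2$ agents of $A$ in one component. By Lemma 7, $\rho(G)>0$.

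(2) Given a tree decomposition, place each agent at a node whose bag contains it. For a link $\{j,j'\}$, the nodes whose bags contain $j$ or $j'$ form a subtree, which includes the path from $u_j$ to $u_{j'}$. So any window containing a bag serves its node. This gives $\rho(G)\le\mathrm{tb}(G)$.

Conversely, given a $\mathcal W_k$-layout, let the bag of a node consist of both endpoints of every link passing through it. The nodes whose bags contain $j$ form a union of paths starting at $u_j$. Hence this is a tree decomposition, and each bag lies in a ball of radius $k+1$.

(3) Let $k=\lceil(n-2)/4\rceil$, so that $2k+1\le n\le4k+2$. Choose a connected set $H$ of $2k+1$ agents. Each component of $G-H$ has at most $2k+1$ agents. Any connected set of at most this size lies in a ball of radius $k$, centred at a centre of one of its spanning trees.

Place $H$ at the centre of a star, and each component of $G-H$ at its own leaf. Every link passing through a node has an endpoint placed at that node. So this is a $\mathcal W_k$-layout.

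In a ring, deleting a ball of radius $k$ leaves a path of $n-2k-1$ agents, if it leaves any. Lemma 7 with $A=Ag$ therefore requires $n\le4k+2$. ∎

For example, on a ring of $102$ agents the rule is complete for memoryless strategies at radius $25$, and incomplete at radius $24$. On a railway with any number of trains around one controller, it is complete at radius $0$.

## 7 Conclusions

For Boolean combinations of local goals, memoryless and finite-memory abilities can be verified completely with one strategic premise per coalition member. The locality needed in the rest of the proof is determined exactly by the layouts of the network. Neither more expressive contracts, nor finite case splits, nor the circular induction of Definition 4 can lower it. Under perfect recall, given a layout, regular contracts capture exactly the finite-memory abilities. No sound effective system captures all perfect recall abilities of a coalition with two or more members.

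The results do not cover nested strategic operators or proofs of inability, and the lower bound concerns contracts over the system's own variables. Finding small contracts automatically remains the main practical problem.

## References

1. O. Adalat, E. Hamel-De le Court, F. Belardinelli. Contract-based compositional shielding for safe multi-agent reinforcement learning. arXiv:2606.14130, 2026.
2. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
3. A. Anand, S. P. Nayak, A.-K. Schmuck. Contract-based distributed synthesis in two-objective parity games. arXiv:2307.06212, 2023.
4. A. Atserias, A. Bulatov, V. Dalmau. On the power of $k$-consistency. *ICALP*, 2007.
5. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10, 2014.
6. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
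7. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
8. F. F. Dragan, E. Köhler. An approximation algorithm for the tree $t$-spanner problem on unweighted graphs via generalized chordal graphs. *Algorithmica* 69, 2014.
9. B. Finkbeiner, N. Passing. Compositional synthesis of modular systems. *ATVA*, 2021. Full version: arXiv:2106.14783.
10. R. Diestel. *Graph Theory*. Springer. (Background on tree decompositions.)
11. N. Goodman, O. Shmueli. The tree projection theorem and relational query processing. *J. Comput. Syst. Sci.* 28, 1984.
12. G. Greco, F. Scarcello. Tree projections and structural decomposition methods: the power of local consistency and larger islands of tractability. arXiv:1205.3321, 2012.
13. A. W. Hales, R. I. Jewett. Regularity and positional games. *Trans. AMS* 106, 1963.
14. G. J. Holzmann, O. Kupferman. Not checking for closure under stuttering. *SPIN Workshop*, 1996.
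15. J. Hubička, J. Nešetřil. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). *Adv. Math.* 356, 2019.
16. K. Kanno, K. Hoshino, T. Hatanaka. Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions. arXiv:2609.23579, 2026.
17. A. Lomuscio, B. Strulo, N. Walker, P. Wu. Assume-guarantee reasoning with local specifications. *Int. J. Found. Comput. Sci.* 24, 2013.
18. K. L. McMillan. Circular compositional reasoning about liveness. *CHARME*, 1999.
19. Ł. Mikulski, W. Jamroga, D. Kurpiewski. Assume-guarantee verification of strategic ability. arXiv:2310.15686, 2023.
20. J. Misra, K. M. Chandy. Proofs of networks of processes. *IEEE Trans. Softw. Eng.* 7, 1981.
21. K. S. Namjoshi, R. J. Trefler. On the completeness of compositional reasoning methods. *ACM Trans. Comput. Log.* 11, 2010.
22. J. Nešetřil, V. Rödl. The partite construction and Ramsey set systems. *Discrete Math.* 75, 1989.
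23. A. Pnueli, R. Rosner. On the synthesis of an asynchronous reactive module. *ICALP*, 1989.
24. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
25. K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektron. Informationsverarb. Kybernet.* 21, 1985.
26. S. Schewe, B. Finkbeiner. Synthesis of asynchronous systems. *LOPSTR*, 2006.
27. P.-Y. Schobbens. Alternating-time logic with imperfect recall. *Electron. Notes Theor. Comput. Sci.* 85, 2004.
28. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.
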